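\documentclass{article}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\cl}{cl}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\dep}{\not\!\perp\!\!\!\perp}
\newcommand{\rest}{\;\|\;}
\newcommand{\dn}{{\downarrow}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\sm}{\setminus}
\newcommand{\bi}{\leftrightarrow}

\title{The Length of Complete Data-Driven Adjustment Rules\\ for Multiple Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single treatment with pre-treatment covariates, a rule made of two conditional in/dependence statements is sound and complete for adjusting for a nonzero effect. Its published extensions to several treatments are also short, but they are incomplete. We determine how long a sound and complete rule has to be. Our setting is that of faithful acyclic models with arbitrary latent confounding, $k\ge2$ treatments, and $n\ge 8k$ pre-treatment covariates. If the treatments fall into known tiers of sizes $k_1,\dots,k_t$, the optimal length is $\Theta(n\sum_j k_j2^{k_j})$. So two treatments already need $\Theta(n)$ statements, and $k$ treatments in a known order need $\Theta(nk)$. When nothing is known about their order, the optimal length is $(1+o(1))\,nk2^{k-2}$ as $k$ and $n/k$ grow.
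\end{abstract}

\section{Introduction}

An adjustment set can sometimes be justified without a causal graph. Entner, Hoyer, and Spirtes (EHS) \cite{ehs} showed that, for one treatment and pre-treatment covariates, one dependence and one independence are enough. Their rule is complete, and its length does not depend on the number of covariates. Recent work carries this approach to post-treatment covariates \cite{liu} and to cyclic models \cite{vicente}, again for one treatment.

LaPlante, Triantafillou, and Perkovi\'c (LTP) \cite{ltp} give two rules for $k$ treatments. R1 Build checks $2k$ statements. R1 Combine checks $2k$ statements and then tests for minimality. LTP point out that neither rule is complete. They also suggest that an expert could avoid a brute-force search by proposing which statements to test. This raises the question of how far such rules can be improved while remaining short.

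We answer it up to a constant factor, for faithful acyclic models with latent confounding, $k\ge2$ treatments, and $n\ge8k$ pre-treatment covariates. The table gives the least number of statements that a sound and complete rule must check in the worst case.
\begin{center}
\begin{tabular}{ll}
\hline
Treatments & Statements\\
\hline
one, with a nonzero effect \cite{ehs} & $2$ suffice\\
two & $\Theta(n)$\\
$k$, in a known order & $\Theta(nk)$\\
$k$, in known tiers of sizes $k_1,\dots,k_t$ & $\Theta\big(n\sum_j k_j2^{k_j}\big)$\\
$k$, in an unknown order & $(1+o(1))\,nk2^{k-2}$ as $k,\,n/k\to\infty$\\
\hline
\end{tabular}
\end{center}
The lower bound allows statements about arbitrary sets of variables, and it holds even when they are chosen by an expert who knows the true graph. The upper bound covers every adjustment set that the in/dependencies determine.

The closest lower bounds we know are those of Zhang, Shiragur, and Uhler \cite{zsu} and Franquesa Mon\'es, Zhang, and Uhler \cite{fzu}. They show that verifying a whole Markov equivalence class of DAGs takes a number of tests exponential in the size of its largest undirected clique. We borrow their device of reordering a clique to fit a conditioning set that was never tested. Their bounds do not transfer to adjustment, since the EHS rule uses two statements whatever the cliques are. Our results show that, with several treatments, a clique of covariates has a linear cost, a clique of treatments has an exponential cost, and the two costs multiply.

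Section \ref{sec:prelims} fixes notation. Section \ref{sec:existing} defines the length of a rule and gives an example that the rules of LTP miss. Section \ref{sec:bounds} states the bounds, and Section \ref{sec:discussion} discusses their scope. Full proofs are in the supplement.

\section{Preliminaries}\label{sec:prelims}

\textbf{Variables and Tiers.}
Lower-case letters denote nodes and capitals denote sets. The observed variables are $V=W\cup X\cup\{y\}$, with $n$ covariates $W$, $k$ treatments $X$, and an outcome $y$. The treatments are partitioned into nonempty tiers $X_1,\dots,X_t$ of sizes $k_1,\dots,k_t$. We know that
\[
W<X_1<\dots<X_t<y,
\]
meaning that no variable causes one in an earlier part. R1 Build assumes this ordering with $t=k$, and R1 Combine assumes it with $t=1$. Throughout,
\[
N=n+k+1,\qquad e=\sum_{j=1}^t k_j2^{k_j-1}.
\]

\textbf{Graphs.}
A \emph{graph} has directed and bidirected edges and no directed cycle. Two nodes may be joined by an edge of each kind. We write $\Pa$, $\An$, and $\De$ for parents, ancestors, and descendants, where the last two include the node itself. Nodes joined by $\bi$ are \emph{spouses}, and the connected components under $\bi$ are \emph{districts}. A set $R$ is \emph{ancestral} if $\An(R)=R$. The subgraph of $G$ induced by $R$ is $G[R]$.

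\textbf{Statements.}
An interior node of a walk is a \emph{collider} if both of its edges have an arrowhead at it. A walk is \emph{open} given $C$ if its colliders are in $C$ and its other interior nodes are not. For a path it is enough that the colliders lie in $\An(C)$, since it then extends to an open walk. For disjoint $A,B,C\subseteq V$, we write $A\ind B\mid C$ if no walk between $A$ and $B$ is open given $C$. A \emph{statement} is an expression $A\ind B\mid C$ or $A\dep B\mid C$.

\textbf{Causal Models.}
As in \cite{ehs,ltp}, the data come from an acyclic model that may have latent variables, has no selection bias, and has a positive density faithful to its DAG. We represent the model by its latent projection, a graph on $V$. A statement is true in this graph exactly when it is true of the density. A graph is \emph{admissible} if no directed edge points into an earlier part of the ordering. Every admissible graph represents some model, for instance a generic linear Gaussian one.

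\textbf{Adjustment Sets.}
A set $Z\subseteq W$ is an \emph{adjustment set} in a graph if
$f(y\mid do(X))=\int f(y\mid X,Z)f(Z)\,dZ$
for every density consistent with it. Two graphs are \emph{equivalent} if the same statements are true in them. We call $Z$ \emph{learnable} in an admissible graph $G$ if it is an adjustment set in every admissible graph equivalent to $G$.

\section{Lessons from Existing Rules}\label{sec:existing}

\subsection{The Length of a Rule}

The EHS rule concludes that $Z$ is an adjustment set for a single treatment $x$ when some covariate $w$ satisfies $w\dep y\mid Z$ and $w\ind y\mid Z\cup\{x\}$. The following definition covers every rule that reasons from statements and the ordering.

\begin{definition}[Rules and Certificates]
A \emph{rule} is a collection of pairs $(\Sigma,Z)$, where $\Sigma$ is a list of statements and $Z\subseteq W$. It is \emph{sound} if, for each pair, $Z$ is an adjustment set in every admissible graph that satisfies $\Sigma$. We then call $\Sigma$ a \emph{certificate} for $Z$ in each of those graphs. A rule is \emph{complete} if every admissible graph with a learnable set satisfies one of its lists. Its \emph{length} is the size of its longest list. We write $L$ for the least length of a sound and complete rule.
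\end{definition}

Only the statements that justify the conclusion are counted, and the search for them is free. A lower bound on $L$ therefore also applies to every sound and complete procedure that chooses its tests adaptively, since the answers it receives form a certificate.

\subsection{An Example}

\begin{example}[One Witness for All Treatments]\label{ex:main}
Let $k\ge2$ and $n\ge3$. Write $W=\{w,v\}\cup F$ with $|F|=n-2$, and fix $x^*\in X_t$. Order $F$ arbitrarily. Order $X$ so that the tiers are respected and $x^*$ is last. The graph $G_0$ has the following edges:
\begin{itemize}[nosep]
\item $f\to f'$ whenever $f$ precedes $f'$ in $F$, and $x\to x'$ whenever $x$ precedes $x'$ in $X$;
\item $v\to f$ and $f\bi x$ for all $f\in F$ and $x\in X$;
\item $w\to x^*$, and $a\to y$ for every node $a\notin\{w,y\}$.
\end{itemize}
The only independence that involves $y$ is $w\ind y\mid V\sm\{w,y\}$ (Supp.~\ref{supp:lower}). For a treatment other than $x^*$, both rules of LTP need an independence from $y$ that does not condition on $x^*$. So neither rule applies.

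Nevertheless, $W$ is learnable. The variable $w$ shows that $x^*$ is outside the district of $y$. The variable $v$ shows that no member of $F$ causes a treatment. The first member of $F$ must then share a district with every treatment, which keeps all of them outside the district of $y$.
\end{example}

This argument uses the first member of $F$, but the data do not say which member is first. They also do not reveal the order of the treatments in $X\sm\{x^*\}$ within a tier. A certificate has to allow for both unknowns at once.

\section{Bounds for Multiple Treatments}\label{sec:bounds}

\subsection{A Lower Bound}\label{sec:lower}

Let $e'$ be the value that $e$ takes when $k_t$ is replaced by $k_t-1$. For $k\ge2$ we have $e/4\le e'\le(k-1)2^{k-2}$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge2$ and $n\ge3$. The set $W$ is learnable in $G_0$. However, every list of fewer than
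\[
e'\,\big(n-k-\log_2(nk)\big)
\]
statements that are true in $G_0$ is also true in an admissible graph that has no adjustment set.
\end{theorem}

\begin{proof}[Proof Sketch]
There are $e'$ ways to choose a treatment $c\ne x^*$ and the set $T$ of its predecessors. For one of these choices, few statements relate $c$ to $F\cup\{v\}$ while conditioning on exactly the treatments $T$. We keep those statements true by making a few members of $F$ spouses of $c$ alone. The other members become spouses of the other treatments only. There are enough of them that some order of $F$ hides the change from all remaining statements. Now $c$ and $x^*$ are in different districts, so $w$ does not detect an added edge $c\bi y$. The proof is in Supp.~\ref{supp:lower}.
\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $n,k\ge1$. In every admissible graph, every learnable set has a certificate of size at most
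\[
(n+2)e+9kN .
\]
If $t=1$, it also has one of size at most $n(k-1)2^{k-2}+3e+9kN$.
\end{theorem}

\begin{proof}[Proof Sketch]
We pass to an equivalent graph in which the treatments are split into blocks, whose internal order we do not try to determine. Treatments connected through blocks and bidirected edges form a group. Each group has a witness, like $w$ in Example \ref{ex:main}, because otherwise one of its members could be confounded with $y$ unnoticed. Starting from the witness, we show one block at a time that the group lies outside the district of $y$.

The main difficulty is that two blocks may be joined only by a long bidirected path through covariates of unknown order. We show that a suitably minimal path can be certified at a single node, after $O(N)$ statements that fix two ancestral sets. A block of size $m$ then costs at most $nm2^{m-1}+4N$ statements. The proof is in Supp.~\ref{supp:normal} and \ref{supp:upper}.
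\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}[Optimal Length]\label{thm:main}
Let $k\ge2$ and $n\ge8k$. Then
\[
\tfrac18\,ne\;\le\;L\;\le\;12\,ne .
\]
If $t=1$, then $L=(1+o(1))\,nk2^{k-2}$ as $k\to\infty$ and $n/k\to\infty$.
\end{theorem}

\begin{proof}
Since $n\ge 8k\ge16$, we have $k+\log_2(nk)\le n/8+2\log_2n-3\le n/2$. Theorem \ref{thm:lower} gives $L\ge e'n/2\ge ne/8$. The certificates of Theorem \ref{thm:upper} together form a sound and complete rule. Its length is at most $12ne$, because $k\le e$, $n+2\le9n/8$, and $N\le19n/16$. If $t=1$, then $e'=(k-1)2^{k-2}$, and the bound of Theorem \ref{thm:lower} and the second bound of Theorem \ref{thm:upper} are both $(1+o(1))nk2^{k-2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

No rule whose length depends only on $k$ can be both sound and complete once $k\ge2$. In particular, R1 Build cannot be made complete by a better choice of its $2k$ statements. If the order of the treatments is unknown, no rule of polynomial length is sound and complete. Knowing that order shortens the optimal rule by a factor of order $2^k$ when $n\ge 8k$, and tiers of size $O(\log k)$ already give polynomial length.

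These results have limits. They describe the worst case, and $G_0$ is dense. They treat statements as known exactly, and so do not address sample size. The upper bound says that a short certificate exists, without bounding the work of finding it. Finally, we use only conditional in/dependencies and tiers. It would be interesting to know the optimal length for general partial orders, for graphs of bounded degree, or under parametric assumptions.

\clearpage
\appendix
\centerline{\LARGE Supplement}

\section{Further Preliminaries}\label{supp:prelims}

\textbf{Notation.}
We abbreviate $A\ind B\mid R\sm(A\cup B)$ to $A\ind B\rest R$. A \emph{collider path} is a path whose interior nodes are all colliders; a single edge counts. For $a\in R$, the set $\cl_R(a)$ consists of the district of $a$ in $G[R]$ and the parents of that district in $R$. The words \emph{first} and \emph{last} refer to a fixed topological order of the graph under discussion that respects the known ordering. A \emph{confounding walk} runs from a treatment to $y$, has an arrowhead at that treatment, and has only covariates in its interior. A \emph{maximal ancestral graph} (MAG) is a graph in which no node is an ancestor of one of its spouses and every nonadjacent pair can be separated.

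\textbf{Known Results.}
We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:aug}
The \emph{augmented graph} of $G[R]$ joins two nodes when $G[R]$ has a collider path between them. It is the union of the complete graphs on the sets $\cl_R(a)$. We have $A\ind B\mid C$ if and only if $C$ separates $A$ from $B$ in the augmented graph of $G[\An(A\cup B\cup C)]$ \cite{r03}. In particular, if $R$ is ancestral, $z\in R$ has no child in $R$, and $B\subseteq R\sm\{z\}$, then
\begin{equation}\label{eq:blanket}
B\ind z\rest R\iff B\cap\cl_R(z)=\emptyset .
\end{equation}

\item\label{F:add}
Let $v\notin\{a,b\}\cup C$. If $v\in\An(\{a,b\}\cup C)$, then $a\ind b\mid C$ implies $a\ind b\mid C\cup\{v\}$. If $v\notin\An(\{a,b\}\cup C)$, the reverse implication holds. Hence a minimal set separating $a$ and $b$ lies in $\An(\{a,b\})$. These facts follow from \ref{F:aug}; see also \cite{ch}.

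\item\label{F:adj}
In an admissible graph, $Z\subseteq W$ is an adjustment set if and only if $X\ind y\mid Z$ holds after all edges $x\to y$ with $x\in X$ are deleted. Equivalently, no confounding walk is open given $Z$. This is the adjustment criterion \cite{svr,gac} for pre-treatment covariates.

\item\label{F:ceq}
If $X\ind A\mid Z$ or $y\ind A\mid Z\cup X$, then $Z$ is an adjustment set if and only if $Z\cup A$ is one \cite[Corollary 1]{pp}.

\item\label{F:mag}
Every graph is equivalent to a MAG with the same ancestor relation \cite{rs}. Latent projection onto a subset preserves the statements and the ancestor relation on that subset.

\item\label{F:equiv}
Two MAGs are equivalent if they have the same adjacencies and the same unshielded colliders, and agree on the discriminated node of every path that is discriminating in both \cite{sr,zcomplete}. The middle node of an unshielded triple, and the discriminated node of a discriminating path, is a non-collider exactly when it belongs to any given set separating the endpoints. So two MAGs with the same adjacencies are equivalent if each nonadjacent pair has a set that separates it in both.

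\item\label{F:chordal}
If an undirected graph has an acyclic orientation without unshielded colliders, then it is chordal, and it has such an orientation with any prescribed node as a source \cite{ty}.
\end{enumerate}

\section{Proof for Section \ref{sec:lower}: Lower Bound}\label{supp:lower}

\subsection{Main Result}

A \emph{slot} is a pair $(c,T)$, where $c\in X\sm\{x^*\}$ and $T$ is the set of predecessors of $c$ in some order of $X$ that respects the tiers and ends with $x^*$. There are $e'$ slots.

Take a slot $(c,T)$ and a partition $F=F^-\cup F^c\cup F^+$ with $F^-$ and $F^+$ nonempty. Order $X$ as in the definition of the slot. Order $F$ with $F^-$ first, then $F^c$, then $F^+$. The \emph{rival graph} $G_1$ has the directed edges that Example \ref{ex:main} prescribes for these orders. Its bidirected edges are
\[
c\bi y,\qquad c\bi f\quad(f\in F^c),\qquad x\bi f\quad(x\in X\sm\{c\},\ f\in F\sm F^c).
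\]
This graph is admissible, and it has no adjustment set by \ref{F:adj}. Lemma \ref{lem:compare} below compares it with $G_0$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Learnability.}
Let $G'$ be admissible and equivalent to $G_0$. By Lemma \ref{lem:compare}, we have $v\ind w\mid X$, and this independence is lost when any further node is added to $X$. By \ref{F:add}, the set $X\cup\{v,w\}$ is ancestral in $G'$.

Let $f$ be the first member of $F$ in $G'$. For $x\in X$, let $R_x$ consist of $v,w,f,x$ and the treatments before $x$. This set is ancestral, and neither $f$ nor $x$ has a child in it. Since $f\dep x\rest R_x$, equation \eqref{eq:blanket} puts $f$ and $x$ in one district. So all treatments share a district. Since $w\dep x^*\rest R_{x^*}$, we have $w\in\cl_V(x^*)$. Since $w\ind y\rest V$, we have $w\notin\cl_V(y)$. Therefore no treatment is in the district of $y$. A confounding walk that is open given $W$ has only bidirected edges, so there is none, and $W$ is an adjustment set in $G'$.

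\textbf{The Bound.}
Take $s<e'(n-k-\log_2(nk))$ statements that are true in $G_0$. In any graph, $A\ind B\mid C$ holds if and only if $a\ind b\mid C$ for all $a\in A$ and $b\in B$. By Lemma \ref{lem:compare}, the independencies on the list therefore hold in every rival graph. Replace each dependence $A\dep B\mid C$ by one statement $a\dep b\mid C$ that is true in $G_0$ and has $a\in A$, $b\in B$. It suffices to find a rival graph that satisfies these.

Assign such a statement to the slot $(c,T)$ if one endpoint is $c$, the other is in $F\cup\{v\}$, and $C\cap X=T$. Each statement is assigned at most once, so some slot $(c,T)$ receives at most $s/e'$ of them. For each statement in this slot, mark at most one member of $F$. If the other endpoint is in $F$, mark it. If the other endpoint is $v$ and $C\cap F\ne\emptyset$, mark a member of $C\cap F$. Let $F^c$ be the set of marked nodes. Then no listed statement is of type (E1) or (E2) in Lemma \ref{lem:compare}.

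We have $|F\sm F^c|>k-2+\log_2(nk)$, and so
\[
2^{|F\sm F^c|}>nk2^{k-2}\ge ne'>s+2 .
\]
Thus $F\sm F^c$ has a nonempty proper subset $F^-$ that differs from $C\cap(F\sm F^c)$ for every listed $C$. With this choice no statement is of type (E3) either. All the statements hold in the resulting rival graph.
\end{proof}

\subsection{Supporting Result}

\begin{lemma}[Comparing the Graphs]\label{lem:compare}
The independencies between single nodes in $G_0$ are exactly the following, and they all hold in $G_1$:
\begin{enumerate}[label=\emph{(I\arabic*)},nosep]
\item $w\ind a\mid C$, where $C\cup\{a\}$ contains neither $x^*$ nor $y$;
\item $v\ind a\mid C$, where $C\cup\{a\}\subseteq X\cup\{w\}$;
\item $w\ind y\rest V$.
\end{enumerate}
Every other independence $a\ind b\mid C$ of $G_1$ is of one of these types:
\begin{enumerate}[label=\emph{(E\arabic*)},nosep]
\item $\{a,b\}=\{c,f\}$ with $f\in F\sm F^c$, and $C\cap X=T$;
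\item $\{a,b\}=\{c,v\}$, $C\cap X=T$, and $C$ meets $F$ but not $F^c$;
\item $C\cap(F\sm F^c)=F^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both graphs, $w$ is isolated in the ancestral set $V\sm\{x^*,y\}$, and $v$ is isolated in the ancestral set $X\cup\{v,w\}$. This gives (I1) and (I2). The only neighbor of $w$ is its child $x^*$, which is outside the district of $y$. This gives (I3).

Now take nonadjacent $a,b$ and a set $C$ that fall under none of (I1)--(I3) and (E1)--(E3). We find an open path in $G_1$. Let $f^-$ and $f^+$ be the first and last members of $F$.

\textbf{Case 1: $y$ is an endpoint.}
The other endpoint is $w$, and some further node is missing from $C$. If $x^*$ is missing, use $w\to x^*\to y$. Otherwise, if a treatment $x$ or the node $f^+$ is missing, use $w\to x^*\gets x\to y$ or $w\to x^*\bi f^+\to y$. Otherwise some $g\in F\cup\{v\}$ is missing, and we use $w\to x^*\bi f^+\gets g\to y$.

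\textbf{Case 2: $y\in C$.}
If $w$ is not an endpoint, use $a\to y\gets b$. So let $a=w$. If $x^*\notin C$, use $w\to x^*\to y\gets b$. If $x^*\in C$, use $w\to x^*\gets b$ for $b\in X$, use $w\to x^*\bi f^+$ for $b=f^+$, and use $w\to x^*\bi f^+\gets b$ for any other $b$.

\textbf{Case 3: $y$ does not occur.}
If $a=w$, then $x^*\in C$, since (I1) does not apply. For $b\in X$ use $w\to x^*\gets b$. For other $b$, prefix $w\to x^*$ to the path given below for $x=x^*$. It remains to connect a treatment to a node $b\in F\cup\{v\}$. If $b=v$, then $C$ meets $F$, since (I2) does not apply, and so $f^-\in\An(C)$.
\begin{itemize}
\item Let the treatment be $x\ne c$. For $b=v$ use $x\bi f^-\gets v$. For $b\in F\sm F^c$ use $x\bi b$. For $b\in F^c$, since (E3) fails, there is a node $g\in F^-\sm C$ or a node $g\in F^+\cap C$. Use $x\bi g\to b$ or $x\bi g\gets b$, respectively.
\item Let the treatment be $c$, so that $b\notin F^c$, and suppose $C\cap X\ne T$. Then there is a treatment $x$ with $c\gets x\notin C$ or $c\to x\in C$. Follow this edge by $x\bi b$ or by $x\bi f^-\gets v$.
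\item Let the treatment be $c$, and suppose $C\cap X=T$. Since (E1) and (E2) fail, $b=v$ and there is $g\in C\cap F^c$. Use $c\bi g\gets v$.
\end{itemize}
In $G_0$, every treatment is a spouse of all of $F$. So the paths of Case 1, Case 2, and Case 3 up to the first bullet, read with $F^c=\emptyset$, show that $G_0$ has no independencies beyond (I1)--(I3).
\end{proof}

\section{A Normal Form for the Graph}\label{supp:normal}

Fix an admissible graph $G$ and a learnable set $Z$. We build a certificate by \emph{listing} statements that are true in $G$. From here on, $G'$ is an arbitrary admissible graph that satisfies the listed statements. Whatever we prove about $G'$ holds in particular for every admissible graph equivalent to $G$. Let $M_0$ be the MAG of $G$ from \ref{F:mag}. \emph{Adjacent} means adjacent in $M_0$.

This section adapts known ideas. Reading non-ancestry from a lost independence is the approach of \cite{ch}, and related ideas appear in \cite{sadeghi,szu}. The deletion step in Lemma \ref{lem:blocks} is a form of Meek's first rule \cite{meek}. Lemma \ref{lem:normal} is modeled on Zhang's construction of a MAG with few bidirected edges \cite{zcomplete}.

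\textbf{Stable Sets.}
A set $A$ is \emph{stable} for $a,b\in A$ if $a\ind b\rest A$, while $a\dep b\rest A\cup\{v\}$ for every $v\notin A$. Any set $J\ni a,b$ with $a\ind b\rest J$ extends to a stable set for $a,b$, by adding nodes for as long as the independence survives. The \emph{prefixes} are $V$ and the sets $W\cup X_1\cup\dots\cup X_j$ for $0\le j\le t$. Let $\dn b$ be the intersection of all stable sets and prefixes that contain $b$, and let $\dn J=\bigcup_{b\in J}\dn b$. We write $a\preceq b$ for $a\in\dn b$. This relation is reflexive and transitive.

\begin{lemma}[Forcing Ancestral Sets]\label{lem:stable}
\leavevmode
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item Listing at most $N$ statements makes a given stable set ancestral in $G'$. Listing at most $2N$ does the same for a given set $\dn b$.
\item If $a,b\in J$ and $a\ind b\rest J$, then no graph equivalent to $G$ has a collider path between $a$ and $b$ inside $\dn J$. In particular, for nonadjacent $a,b$ there is none inside $\dn\{a,b\}$.
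\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be stable and $v\notin A$. By \ref{F:add}, the independence for $A$ and the dependence for $A\cup\{v\}$ force $v\notin\An(A)$ in $G'$. This proves the first claim. For the second, choose for each $v\notin\dn b$ a stable set or prefix that contains $\dn b$ but not $v$. A stable set costs two statements and a prefix costs none.

(b) Extend $J$ to a stable set $A$ for $a,b$. Then $\dn J\subseteq A$, and a collider path inside $A$ is open given $A\sm\{a,b\}$.
\end{proof}

\begin{lemma}[Blocks]\label{lem:blocks}
There is a directed graph $\Gamma$ on $X$, possibly cyclic, whose arcs $x\Rightarrow x'$ join adjacent nodes with $x\preceq x'$, and which has the properties below. We call its strongly connected components \emph{blocks}.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item After at most $2kN+k^2/2+2e$ statements are listed, each set $\dn x$ with $x\in X$ is ancestral in $G'$, and each directed edge of $G'$ between treatments is an arc of $\Gamma$.
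\item If $a\in W\cup X$ is not reachable in $\Gamma$ from a block $C$, then $a$ is adjacent to all of $C$ or to none of it.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with all arcs $x\Rightarrow x'$ between adjacent treatments with $x\preceq x'$. Force each $\dn x$ to be ancestral, and list one independence for each nonadjacent pair of treatments. The conclusion of (a) now holds. We delete arcs, preserving it, until (b) holds.

Suppose (b) fails for $a$ and $C$. By strong connectivity, $C$ has an arc $b\Rightarrow v$ such that $a$ is adjacent to $v$ but not to $b$. Since $v\preceq b$, Lemma \ref{lem:stable}(b) shows that $v$ is a non-collider on the path $a,v,b$ in $M_0$. So $v$ belongs to a minimal set $D$ that separates $a$ and $b$. List
\[
a\ind b\mid D,\qquad a\dep b\mid D\sm\{d\}\quad(d\in D\cap C).
\]
Suppose $G'$ has the edge $b\to v$. Let $d$ be the last descendant of $b$ in $G'$ that belongs to $D$. By \ref{F:add}, $d$ is an ancestor of $a$ or $b$ in $M_0$. Hence $d\ne y$, and $d$ is a treatment reachable from $b$ in $\Gamma$. The directed edges of $M_0$ between treatments are arcs, and $a$ is not reachable from $C$. So $d$ is an ancestor of $b$ in $M_0$, which gives $d\in C$. In $G'$, the node $d$ is not an ancestor of $a$, of $b$, or of another member of $D$. Then \ref{F:add} gives $a\ind b\mid D\sm\{d\}$, contrary to the list. So we may delete the arc $b\Rightarrow v$.

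Each block lies within a tier. In tier $j$ there are at most $k_j(k_j-1)$ deletions, each costing at most $k_j$ statements. Finally, $k_j^2(k_j-1)\le2k_j2^{k_j-1}$.
\end{proof}

\begin{lemma}[Normal Form]\label{lem:normal}
There is an admissible MAG $M$, equivalent to $G$, with the following properties.
\begin{enumerate}[label=\emph{(M\arabic*)},nosep]
\item A covariate in $\dn b$ is not a spouse of $b$. If two treatments are spouses, neither is reachable from the other in $\Gamma$. Every arc of $\Gamma$ between different blocks is a directed edge of $M$.
\item All members of a block have the same spouses, and the same parents outside the block.
\item If a block contains a parent of $y$, then it contains one that has no parent in the block.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a\le b$ if $a\preceq b$ and, when both are treatments, $b$ is reachable from $a$ in $\Gamma$. This relation is transitive, since a node between two treatments under $\preceq$ is a treatment. Every edge $a\to b$ of $M_0$ has $a\le b$.

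Give $M$ the adjacencies of $M_0$. Orient an edge as $a\to b$ if $a\le b$ and $b\not\le a$, and as $a\bi b$ if its ends are incomparable. Direct an edge between covariates with $a\le b\le a$ along the topological order of $M_0$. The remaining edges lie within blocks. Directing these along the order of $M_0$ would create no unshielded collider within a block, since it would also be a collider in $M_0$, contrary to Lemma \ref{lem:stable}(b). By \ref{F:chordal}, we can therefore direct each block acyclically and without unshielded colliders, choosing as a source a neighbor of $y$ if the block has one.

The graph $M$ is acyclic and admissible, no node is an ancestor of a spouse, and (M1) holds. Since $Z$ is an adjustment set in $M_0$, a treatment adjacent to $y$ is a parent of $y$ in $M_0$, and hence in $M$. This gives (M3). A spouse or outside parent $a$ of a block is then not $y$, and it is not reachable from the block. By Lemma \ref{lem:blocks}(b), it is adjacent to the whole block. All these edges have the same orientation, which gives (M2).

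We claim that $M$ has no collider path between nonadjacent $a,b$ inside $\dn\{a,b\}$. Otherwise take a shortest one, $q_0,q_1,q_2,\dots$. On edges that do not lie within a block, every arrowhead of $M$ is an arrowhead of $M_0$. So by Lemma \ref{lem:stable}(b), the path has an edge within a block. That edge is directed and is therefore an end edge, say $q_0\to q_1$. If $q_2$ is in the same block, the whole path is $q_0\to q_1\gets q_2$, an unshielded collider, which we excluded. If not, (M2) lets us drop $q_1$ and shorten the path. This proves the claim.

The set $\dn\{a,b\}$ is ancestral in $M$ and in $M_0$. By \ref{F:aug}, we have $a\ind b\rest\dn\{a,b\}$ in both. So $M$ is a MAG, and it is equivalent to $M_0$ by \ref{F:equiv}.
\end{proof}

\textbf{Closed Sets.}
From now on, graphical terms refer to $M$ unless we name another graph. A set is \emph{closed} if it is ancestral and contains every block that it meets. By (M2), the smallest closed set $\hull J$ containing $J$ is the union of $\An(J)$ and the blocks that meet $\An(J)$. Hence $\hull J\subseteq\dn J$, and Lemma \ref{lem:stable}(b) gives, for $a,b\in J$,
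\begin{equation}\label{eq:hull}
a\ind b\rest J\quad\Longrightarrow\quad a\ind b\rest\hull J .
\end{equation}
For a block $C$, let $P_C=(\hull C\cap X)\sm C$. These are the treatments outside $C$ from which $C$ is reachable in $\Gamma$. Let $e_C=|C|2^{|C|-1}$. Since blocks lie within tiers, $\sum_Ce_C\le e$.

\section{Proofs for Section \ref{sec:upper}: Upper Bound}\label{supp:upper}

\subsection{Main Result}

Let $S=\An(X\cup Z\cup\{y\})$, which is closed. Join two nodes of $S$ when they are spouses or lie in the same block. A \emph{group} is a resulting connected component that contains a treatment. By (M2), a group is either a single block with no spouse in $S$, or a district of $M[S]$ that contains a bidirected edge. We call the first kind \emph{plain}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
List the statements of Lemma \ref{lem:blocks}.

\textbf{Step 1: From $Z$ to $S\cap W$.}
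Delete the edges $x\to y$ with $x\in X$ from $M[S]$, and let $H$ be the augmented graph of the result. By \ref{F:adj} and \ref{F:aug}, $Z$ separates $X$ from $y$ in $H$. In particular,
\begin{equation}\label{eq:noX}
\text{the district of $y$ in $M[S]$ contains no treatment, and so meets no group.}
\end{equation}
Let $A_1$ be the covariates in $S\sm Z$ that are connected to $X$ in $H-Z$, and let $A_2$ be the other covariates in $S\sm Z$. Then $X\ind A_2\mid Z$ by \ref{F:aug}. No member of $A_1$ is a neighbor of $y$ in $H$, so $A_1\ind y\mid Z\cup A_2\cup X$ by \eqref{eq:blanket}. List these two statements. By \ref{F:ceq}, it now suffices to make $S\cap W$ an adjustment set in $G'$.

\textbf{Step 2: One Set for Each Group.}
For each group $Q$, Lemmas \ref{lem:witness} and \ref{lem:clean} below give a closed set $R\supseteq Q\cup\{y\}$ such that $Q$ has no spouse in $R\sm Q$. They also give statements ensuring that, in $G'$, no confounding walk from a treatment in $Q$ is open given $R\cap W$. List them.

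\textbf{Step 3: From $R\cap W$ to $S\cap W$.}
Let $x$ be a treatment in $Q$, and let $X_{<x}$ be the treatments before it in $M$. Let $\Delta$ be the covariates that lie in exactly one of $R$ and $S$. The set $J=((R\cup S)\cap W)\cup X_{<x}\cup\{x\}$ is ancestral, and $x$ has no child in it. The district of $x$ in $M[J]$ lies in $Q$, so $\cl_J(x)\subseteq R\cap S$. By \eqref{eq:blanket}, we may list
\[
x\ind\Delta\mid(R\cap S\cap W)\cup X_{<x}.
\]
Suppose that $G'$ has a confounding walk from $x$ that is open given $S\cap W$. If the walk meets $\Delta$, its initial segment up to the first node in $\Delta$ contradicts the statement just listed. If it avoids $\Delta$, then it is open given $R\cap W$, contrary to Step 2. So $S\cap W$ is an adjustment set in $G'$.

\textbf{Step 4: Counting.}
There are at most $k$ groups and $k$ blocks. By Lemma \ref{lem:clean}, Step 2 lists at most $k+4kN+n\sum_Ce_C$ statements. The total is at most
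\[
(2kN+k^2/2+2e)+2+\Big(k+4kN+n\sum_Ce_C\Big)+k\;\le\;n\sum_Ce_C+2e+8kN .
\]
This gives the first bound. Now let $t=1$. If there are two or more blocks, then $\sum_Ce_C\le(k-1)2^{k-2}+1$, which gives the second bound. If there is one block, the second bound follows from the last sentence of Lemma \ref{lem:clean}.
\end{proof}

\subsection{Supporting Results}

The first lemma finds a witness by trying to confound a treatment with the outcome, as in Zhang's argument for invisible edges \cite{zcausal}.

\begin{lemma}[Witnesses]\label{lem:witness}
For each group $Q$, there is a closed set $R\supseteq Q\cup\{y\}$ such that $Q$ has no spouse in $R\sm Q$ and one of the following holds.
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item $Q\ind y\rest R$.
\item $w\ind y\rest R$ for some node $w$ of one of three kinds: a parent of $Q$ outside $Q$; a covariate outside $R$ that is a spouse of $Q$; or, if $Q$ is not plain, a member of $Q$.
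\end{enumerate}
\end{lemma}

\begin{proof}
If $Q$ is plain and contains no parent of $y$, then (a) holds with $R=S$, by \eqref{eq:noX} and \eqref{eq:blanket}.

Suppose $Q$ is not plain and $Q\not\subseteq\An(y)$. Let $w$ be the last node of $Q\sm\An(y)$, and let $J=\An(Q\cup\{y\})$. Then $w$ has no child in $J$, and by \eqref{eq:noX} it is not in the district of $y$ in $M[J]$. So $w\ind y\rest J$. By \eqref{eq:hull}, (b) holds with $R=\hull J\subseteq S$.

In the remaining cases, $Q\subseteq\hull{\{y\}}$. If $Q$ is plain, use (M3) to choose a parent $c\in Q$ of $y$ that has no parent in $Q$. Otherwise let $c$ be any treatment in $Q$. Adding $c\bi y$ to $M$ gives an admissible graph in which $Z$ is not an adjustment set. Since $Z$ is learnable, this graph is not equivalent to $M$. By \ref{F:aug}, the new edge changes the augmented graph of some ancestral set $J\ni c,y$. Its only effect is to make $\cl_J(c)\cup\cl_J(y)$ complete. Hence there is a node $w\in\cl_J(c)\sm\cl_J(y)$. Put $R_0=\hull J$, which contains $Q$. By \eqref{eq:blanket} and \eqref{eq:hull}, we have $w\in\cl_{R_0}(c)\sm\cl_{R_0}(y)$. In particular, $c$ and $y$ are in different districts of $M[R_0]$.

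Suppose $Q$ has no spouse in $R_0\sm Q$. Then $w$ is a member or a parent of $Q$. If $Q$ is plain, then $\cl_{R_0}(c)\cap Q=\{c\}\subseteq\cl_{R_0}(y)$, so $w\notin Q$. Thus (b) holds with $R=R_0$.

Otherwise let $w'$ be the first spouse of $Q$ in $R_0\sm Q$. It lies outside $S$, so it is a covariate outside $\hull{\{y\}}$, and it has no child in $\hull{\{w',y\}}=\An(w')\cup\hull{\{y\}}$. By (M2), it is in the district of $c$ in $M[R_0]$, and hence not in that of $y$. The set $R=\hull{\{w',y\}}\sm\{w'\}$ is closed and contains $Q$, and $w'\ind y\rest R$. It contains no spouse of $Q$ outside $Q$, by the choice of $w'$ and because $\hull{\{y\}}\subseteq S$. So (b) holds with the witness $w'$.
\end{proof}

\begin{lemma}[Certifying a Group]\label{lem:clean}
Let $Q$ and $R$ be as in Lemma \ref{lem:witness}. Listing at most $1+\sum_{C\subseteq Q}(ne_C+4N)$ statements, where the sum is over blocks, ensures that $G'$ has no confounding walk from a treatment in $Q$ that is open given $R\cap W$. If $X$ is a single block, the term $ne_C$ can be replaced by $n(k-1)2^{k-2}+e$.
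\end{lemma}

\begin{proof}
List the independence from Lemma \ref{lem:witness}. Put $R^+=R$ in case (a) and $R^+=R\cup\{w\}$ in case (b). Let $U=R^+\cap W$, and let $G''$ be the latent projection of $G'$ onto $R^+$. Call a node \emph{clean} if it is outside the district of $y$ in $G''$.

It suffices to make every treatment in $Q$ clean. To see this, take a confounding walk in $G'$ from a treatment $x\in Q$ that is open given $R\cap W$. It cannot visit a witness $w\notin R$, because the segment from its last visit to $y$ would contradict $w\ind y\rest R$. So its colliders are in $R^+$ and its non-colliders are not. Cutting the walk at its colliders gives a bidirected walk from $x$ to $y$ in $G''$, and $x$ is not clean.

In case (a), all of $Q$ is clean by \eqref{eq:blanket}. So assume case (b). Then $w\notin\cl_{R^+}(y)$ in $G''$. Let $E$ be ancestral in $G''$, and let $z\in E$ have no child in $G''[E]$. Then $z$ is clean if either of the following holds:
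\begin{enumerate}[label=(\roman*),nosep]
\item $w\in E\sm\{z\}$ and $w\dep z\rest E$;
\item $B\dep z\rest E$, where $B\subseteq E\sm\{z\}$ is clean and has no child in $E\sm B$ in $G''$.
\end{enumerate}
Both follow from \eqref{eq:blanket} in $G''$. Under (i), $w\in\cl_E(z)$, so $z$ does not share a district with $y$. Under (ii), $B$ meets $\cl_E(z)$, and it meets the district of $z$ because it has no child in $E\sm B$.

We make the blocks of $Q$ clean one at a time. When treating a block $C$, we list statements for all $e_C$ pairs $(c,T)$ with $c\in C$ and $T\subseteq C\sm\{c\}$. When reasoning about $G'$, we use the pair in which $T$ is the set of members of $C$ before $c$ in $G'$. By Lemma \ref{lem:blocks}(a), the set $P_C\cup T\cup\{c\}$ then contains all its ancestors among the treatments, and $c$ has no child in it.

\textbf{Starting.}
Suppose $w$ is not a treatment in $Q$. Then $M$ has a collider path from $w$ to a treatment in $Q$, with an arrowhead at that treatment, whose interior nodes are covariates in $Q$. Let $C$ be the block of that treatment. By (M2), there is such a path to every $c\in C$. So we may list
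\begin{equation}\label{eq:start}
w\dep c\rest U\cup P_C\cup T\cup\{c\}
\end{equation}
for all $(c,T)$. Since $w\in U\cup P_C$, (i) shows that $C$ is clean. If $Q$ is plain, we are done.

\textbf{Choosing a Link.}
Call a block of $Q$ \emph{pending} if it has not yet been made clean, and \emph{usable} if it has been made clean or contains $w$. A block may be both, and at least one block is now usable. A \emph{link} is a walk in $M$ of one or more bidirected edges from a usable block to a pending block. While some block is pending, $R$ contains a link, because $Q$ is a district with a bidirected edge.

Let $I$ be a minimal closed subset of $R$ that contains a link, and let $\pi$ be a shortest link in $I$. Say it runs from the block $B$ to the block $C$, where possibly $B=C$. The walk stays in $Q$, and every block of $Q$ is usable or pending. So the interior nodes of $\pi$ are distinct covariates. Put $B^\circ=\{w\}$ if $w\in B$, and $B^\circ=B$ otherwise.

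\textbf{Case 1: $\pi$ is a single edge.}
By (M1), neither of $B$ and $C$ is reachable from the other in $\Gamma$. By (M2), every member of $B$ is adjacent to every member of $C$. For all $(c,T)$, list
\[
B^\circ\dep c\rest E,\qquad E=U\cup P_B\cup B\cup P_C\cup T\cup\{c\}.
\]
In $G''$, the set $E$ is ancestral, $c$ has no child in $E$, and $B$ has no child in $E\sm B$. So $C$ is clean by (i) or (ii).

\textbf{Case 2: $\pi$ has interior nodes.}
Take $u$, $K$, and $F$ from Lemma \ref{lem:bridge} below, and list its statements. For all $f\in F\cap U$ and all $(c,T)$, list
\begin{align}
B^\circ&\dep f\rest E_1, & E_1&=(K\cap U)\cup\{f\}\cup P_B\cup B,\label{eq:left}\\
f&\dep c\rest E_2, & E_2&=(K\cap U)\cup\{f\}\cup P_C\cup T\cup\{c\}.\label{eq:right}
\end{align}
These are true in $M$. Start from $f$, go back to $u$ along a directed path in $F$, and follow $\pi$ towards $B$ or $C$, using (M2) for the final edge. The non-colliders of this path lie in $F\sm\{f\}$, which is disjoint from $E_1\cup E_2$. Its colliders lie in $K\cap U$.

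Now let $f$ be the first member of $F\cap U$ in $G'$, which exists because $u\in F\cap U$. The sets $K$ and $K\cup F$ are ancestral in $G'$, and $K$ contains $E_1\sm\{f\}$ and $E_2\sm\{f\}$. Hence $E_1$ and $E_2$ are ancestral in $G''$, and $f$ has no child in either. By \eqref{eq:left} and (i) or (ii), $f$ is clean. By \eqref{eq:right} and (ii), applied to $\{f\}$, each $c\in C$ is clean. This case costs at most $(3N+1)+n+ne_C\le4N+ne_C$ statements.

Each block is made clean once, which gives the stated count. Finally, let $X$ be a single block. If $w\notin X$, the starting step finishes the proof with $e$ statements. If $w\in X$, we are in Case 2 with $B=C=X$, and $X$ has a spouse in $U$. The node $w$ is already clean. For pairs $(c,T)$ with $w\in T$, statement \eqref{eq:start} is true and makes $c$ clean. So \eqref{eq:right} is needed only for the $(k-1)2^{k-2}$ pairs with $w\notin T\cup\{c\}$.
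\end{proof}

\begin{lemma}[Cutting a Link at One Node]\label{lem:bridge}
Let $I$, $\pi$, $B$, and $C$ be chosen as above, and suppose $\pi$ has interior nodes. Then there are an interior node $u$, a set $F\subseteq W$ containing $u$, and a set $K$ disjoint from $F$, such that:
\begin{enumerate}[label=\emph{(\alph*)},nosep]
\item $K$ contains $\dn(B\cup C)$ and $I\sm\{u\}$;
\item each member of $F$ is reached from $u$ by a directed path inside $F$;
\item listing at most $3N+1$ statements makes both $K$ and $K\cup F$ ancestral in $G'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (M2), we may take the ends $b$ and $c$ of $\pi$ to be the last members of $B$ and $C$. Put $K_0=\dn\{b,c\}=\dn(B\cup C)$. By Lemma \ref{lem:blocks}(a), this set is ancestral in $G'$ and in $M$. By minimality, $I=\hull\pi$. So every node of $I\sm K_0$ is a covariate and an ancestor of an interior node of $\pi$.

\textbf{The Node $u$.}
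We first show that $I\not\subseteq K_0$. If $b\preceq c$, then $K_0=\dn c$, and the neighbor of $c$ on $\pi$ is outside it by (M1). The case $c\preceq b$ is symmetric. Otherwise $b$ and $c$ are distinct and are not joined by a directed edge. They are not spouses either, since $\pi$ is shortest. Then Lemma \ref{lem:stable}(b) shows that $\pi$ leaves $K_0$.

Let $u$ be the last node of $I\sm K_0$. It has no child in $I$. Hence it is an interior node of $\pi$, and $I'=I\sm\{u\}$ is closed.

\textbf{The Set $K$.}
If $I'\subseteq K_0$, put $K=K_0$. Otherwise let $\ell$ be the last node of $I'\sm K_0$. It has no child in $I'$, so it lies on $\pi$ or is a parent of $u$. Since $I'$ contains no link, $\ell$ cannot share a district of $M[I']$ with both $b$ and $c$. Suppose it does not share one with $b$; the other case is symmetric.

The set $J=(I'\cap W)\cup\hull B$ is an ancestral subset of $I'$ in which $\ell$ and $b$ have no children. By \eqref{eq:blanket}, $\ell\ind b\rest J$. Extend $J$ to a stable set $A$ for $\ell,b$. There is a collider path from $\ell$ to $b$ inside $J\cup\{u\}$: follow $\pi$, after the edge $\ell\to u$ if $\ell$ is not on $\pi$. Hence $u\notin A$. Put $K=K_0\cup A$, and force $A$ to be ancestral with at most $N$ statements.

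In both cases, (a) holds, $u\notin K$, and $K$ is ancestral in $G'$ and in $M$.

\textbf{The Set $F$.}
Let $F=\De(u)\cap\dn u$. Since $\dn u\subseteq W$ is ancestral, (b) holds. Since $K$ is ancestral and omits $u$, it is disjoint from $F$.

We claim that every edge between $f\in F$ and $p\in\dn u\sm F$ is $p\to f$, with $p\in\Pa(u)$. Since $p\preceq u\preceq f$, the edge is directed by (M1). Since $p\notin\De(u)$, it is $p\to f$. If $f\ne u$, take a parent $f'\in F$ of $f$. The collider path $p\to f\gets f'$ lies in $\dn f'$, so $p$ is adjacent to $f'$ by Lemma \ref{lem:stable}(b). Repeating the argument with $f'$ in place of $f$ eventually gives $p\to u$.

Thus every path in the ancestral set $\dn u$ that leaves $F$ and goes beyond $\Pa(u)$ has a non-collider in $\Pa(u)$. So we may list
\[
F\ind\dn u\sm(F\cup\Pa(u))\mid\Pa(u).
\]
Also force $\dn u$ to be ancestral, with at most $2N$ statements. Then every parent of $F$ in $G'$ lies in $F$ or among the parents of $u$ in $M$. The latter belong to $I'\subseteq K$. So $K\cup F$ is ancestral in $G'$, which proves (c).
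\end{proof}

\end{document}
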